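# On the Exponential Complexity of the Extended TSP Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ext-TSP we order the $n$ vertices of an edge-weighted graph so as to maximize $\sum_{uv\in E} f(|d_u-d_v|)\,w(u,v)$. Here $d_v$ is the position of $v$, and $f$ is a non-increasing discount function that vanishes beyond a window $k$. Mestre, Pupyrev and Umboh asked whether the problem can be solved in $O(c^n)$ time for a constant $c$. We show that when $k$ and $f$ are part of the input the answer is no, unless Subset Sum on $N$ numbers has a randomized $2^{o(N)}$ time algorithm. This holds even for polynomially bounded weights. It does not use the Exponential Time Hypothesis, which has been reported to be false.

The shape of $f$ matters. If $f$ consists of a bounded number of linear pieces, we solve Ext-TSP in $(\log n)^{O(n)}$ time for every $k$. If $f$ is affine on $\{2,\dots,k\}$, as in the code layout application, we solve it in $2^{O(n)}$ time on graphs with $O(n)$ edges. In contrast, for any fixed piecewise polynomial shape with a curved piece and $f(2)<1$, a $2^{o(n\log n)}$ time algorithm would give a randomized $2^{o(m\log m)}$ time algorithm for $m$ linear congruences in $m$ list-constrained variables with modulus at most $m^{1/4}$. Finally, for every $f$ we give a $(1+\epsilon)$-approximation in $(2/\epsilon)^{O(n)}$ time.

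## 1 Introduction

A compiler can speed up a program by storing code blocks close together when execution often jumps between them. Newell and Pupyrev [18] modelled this task by the Extended TSP problem (Ext-TSP). The blocks are the vertices of a graph, and the weight of an edge counts the jumps between its endpoints. An ordering of the vertices earns the full weight of an edge of length one, a discounted weight for an edge of length at most $k$, and nothing for a longer edge.

Mestre, Pupyrev and Umboh [15] began the theoretical study of the problem. They gave approximation algorithms and an exact algorithm for trees, and their last open question asks for an $O(c^n)$ time exact algorithm. For fixed $k$, dynamic programming over subsets [13] takes $2^n n^{O(k)}$ time, so the question is whether one constant $c$ works for all windows. As far as we know, no $2^{o(n\log n)}$ bound was known for unrestricted $k$.

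There are precedents for both answers. Ext-TSP generalizes Bandwidth, which has a single-exponential algorithm [10]. It is also a special case of the Quadratic Assignment Problem (QAP), which requires $2^{\Omega(n\log n)}$ time under the Exponential Time Hypothesis (ETH) [8]. The second precedent has lost its force, since subexponential algorithms for 3-SAT were reported in October 2026 [2, 19]. A convincing negative answer must now start from a different problem. We start from Subset Sum.

### 1.1 Our results

Our main result (Theorem 1) is a randomized reduction from Subset Sum on $N$ numbers to Ext-TSP with
$$n=\Theta\big(N(\log\log N/\log N)^{1/4}\big)$$
vertices and polynomially bounded weights. The discount function depends only on $N$. Thus Ext-TSP with $f$ in the input has no $O(c^n)$ time algorithm unless Subset Sum has a randomized subexponential one. The same conclusion follows for QAP.

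To obtain $n=o(N)$, the position of one vertex has to decide the fate of many numbers. The difficulty is that the objective sees only differences of positions, while a constant fraction of the positions must carry such decisions. We store one bit in the residue of a position modulo each of several primes, because equality of residues depends only on the difference. Squaring the resulting linear equations creates unwanted cross terms. We cancel them with a few extra vertices, each of which stores $\Theta(\log n)$ bits.

We then turn to fixed shapes $f(i)=\varphi(i/k)$ for $2\le i\le k$, where $\varphi<1$ is piecewise polynomial.

- If $\varphi$ is piecewise linear, the problem can be solved in $(\log n)^{O(n)}$ time and polynomial space (Theorem 3).
- Otherwise, a $2^{o(n\log n)}$ time algorithm would give a randomized $2^{o(m\log m)}$ time algorithm for the Restricted Decoding problem of Section 2.3. A $2^{O(n)}$ time algorithm would also solve 3-SAT with $M$ clauses in randomized $2^{O(M\log\log M/\log M)}$ time (Theorem 2).

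The discount function reported in [15] for the application is affine on $\{2,\dots,k\}$. For all such functions we obtain time $\big(O(\min\{1+|E|/n,\ \log n\})\big)^n$ (Theorem 4). This is single-exponential on graphs with $O(n)$ edges, as control flow graphs typically are. For dense graphs and these functions the question remains open.

Finally, for every $f$ and $0<\epsilon\le1$ we give a $(1+\epsilon)$-approximation in $(2/\epsilon)^{O(n)}$ time (Theorem 5). All our algorithms are deterministic and unconditional.

### 1.2 Related work

Many vertex ordering problems can be solved in $2^n n^{O(1)}$ time by dynamic programming over subsets [6], and several have faster exponential-time approximations [5]. Bandwidth needs more care. Feige and Kilian (see [10]) assign the vertices to segments of the line by following a spanning tree, and Cygan and Pilipczuk [9] then fill the positions in order of their offsets within the segments. Theorem 4 borrows both ideas. In Ext-TSP, however, we do not know which edges will be short, and their exact lengths matter. The cyclic version of Ext-TSP with a 0/1 discount is known as the multi-stripe TSP [7].

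Superexponential lower bounds under ETH were proved for Channel Assignment by Socała [20], and for Graph Homomorphism, Subgraph Isomorphism and QAP by Cygan et al. [8]. The reductions in [8] construct a host graph, whereas in Ext-TSP the host is always the line. The last step of Theorem 2 follows their idea of grouping variables and coloring the resulting graph. Theorem 1 uses standard tools for Subset Sum: reduction modulo a random prime [12], and splitting into digits with carries followed by squaring [1].

The reported 3-SAT algorithms have led to subexponential algorithms for Bandwidth [21] and for TSP with binary weights [23]. Replacements for ETH are discussed in [16, 17]. The main tool of [19] handles constraint networks of size $S$ in $2^{O(S/\sqrt{\log S})}$ time (see the account in [21]), which the 3-SAT bound in Theorem 2 would beat. The natural circuit that adds $N$ numbers of $N$ bits has $\Theta(N^2)$ gates, so this tool does not directly speed up Subset Sum. Every algorithm for Subset Sum that we know of, starting with that of Horowitz and Sahni [14], takes $2^{\Omega(N)}$ time in the worst case. None of our proofs depends on [2, 19].

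## 2 Problem definition and hardness

An instance of Ext-TSP consists of an undirected graph $G=(V,E)$ with $n$ vertices and positive rational weights $w$, together with a *discount function* $f$. This is a non-increasing function on the positive integers, given as a table of rationals, with $f(1)=1$ and $f(i)=0$ for $i>k$. We seek a bijection $d:V\to[n]=\{1,\dots,n\}$ that maximizes
$$\sum_{uv\in E} f(|d_u-d_v|)\,w(u,v).$$
The *length* of an edge $uv$ is $|d_u-d_v|$. The decision version asks whether the optimum reaches a given threshold.

Logarithms are binary, and exponential running times omit factors polynomial in the input length. Throughout, we assume that instances are larger than a suitable constant.

### 2.1 Placement problems

Both hardness proofs pass through the following problem. An instance of Placement with *range* $F$ and *kernels* $g_1,\dots,g_t:\{1-F,\dots,F-1\}\to\mathbb Q$ has a set $U$ of at most $F$ *tokens*, a list $L_u\subseteq[F]$ for each token, and an objective
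$$\Psi(p)=\sum_{u}\lambda_u(p_u)+\sum_{j=1}^t\sum_{u\ne v}w_j(u,v)\,g_j(p_v-p_u).$$
The inner sum is over ordered pairs. The *unary terms* $\lambda_u$ and the weights $w_j$ are arbitrary and may be negative. A placement $p:U\to[F]$ is *feasible* if it is injective and $p_u\in L_u$ for all $u$. The question is whether some feasible placement has $\Psi(p)\ge0$.

We will use two observations. The value of a kernel at $0$ is irrelevant, since $p$ is injective. Adding an affine function to a kernel is harmless, since the change can be undone by unary terms.

The first lemma simulates unary terms and negative weights. In it and in Lemma 2, $k$ denotes the last index with $f(k)>0$.

**Lemma 1.** *Let $f$ be a discount function with $f(2)<1$, and let $W$ be a set of size $F'\le k$. For bijections $p:W\to[F']$, let*
$$\Phi(p)=\sum_{u\in W}\lambda_u(p_u)+\sum_{\{u,v\}\subseteq W}w(u,v)f(|p_u-p_v|),$$
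*where $\lambda$ and $w$ are arbitrary rationals. In polynomial time we can compute an instance of Ext-TSP with discount $f$ and $F'+k+1$ vertices, and a number $K$, such that its optimum is $K+\max_p\Phi(p)$.*

*Proof.* Adding the same number to the weight of every pair of vertices changes the values of all orderings by the same amount. We may therefore use negative weights and make them positive at the end.

Start with the weights $w$ on $W$ and add *anchors* $z_0,\dots,z_k$. After shifting the positions, the intended orderings put $z_i$ at $-i$ and $W$ on $[F']$. For $x,y\in[F']$, the distance from $z_{k-x}$ to position $y$ is $k+y-x$. For each $u\in W$, choose the weights $w(u,z_{k-x})$ so that
$$\sum_{x=y}^{F'}w(u,z_{k-x})\,f(k+y-x)=\lambda_u(y)\qquad\text{for all }y\in[F'].\tag{1}$$
This system is triangular with diagonal $f(k)>0$, so it has a solution. The anchors $z_{k-x}$ with $x<y$ are too far from $y$ to contribute. Hence an intended ordering has value $\Phi(p)$ so far.

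Let $A$ be the sum of the absolute values of the weights chosen so far. Their total contribution varies by at most $A$ over all orderings. Join $z_k$ to every vertex of $W$ with weight $-(A+1)$. Let $A'$ be the new sum of absolute values, and give each edge $z_{i-1}z_i$ weight $(A'+1)/(1-f(2))$.

Stretching one of these path edges loses at least $A'+1$. So in an optimal ordering the anchors are consecutive and, after a reflection, appear in the intended order. If some vertex of $W$ precedes $z_k$, then one is next to $z_k$, which loses $A+1$. In an intended ordering the edges between $z_k$ and $W$ contribute nothing. Thus every optimal ordering is an intended one, up to reflection. ∎

Call a kernel $g$ *pinned* if there is an affine function $\ell$ with $\ell(0)=g(0)$ such that $g-\ell$ is negative at all other points, or positive at all other points.

**Lemma 2.** *Let $f(2)<1$, and let $0=D_0<D_1<\dots<D_t$ be integers with $D_j\ge D_{j-1}+F$ and $D_t+F\le k$. Suppose that each kernel $g_j(\Delta)=f(D_j+\Delta)$, $j\in[t]$, is pinned. Then Placement with these kernels reduces in polynomial time to Ext-TSP with discount $f$ and $D_t+F+k+1$ vertices.*

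*Proof.* We apply Lemma 1 with $F'=D_t+F$. The set $W$ contains copies $u^0,\dots,u^t$ of each token $u$, and is filled up with isolated vertices. Let $p_u^j$ be the position of $u^j$ minus $D_j$. The function $\Phi$ has three parts.

1. The terms $\lambda_u(p_u^0)$, with $\lambda_u$ extended by zero, and an edge $u^0v^j$ of weight $w_j(u,v)$ for all $u\ne v$ and $j\in[t]$.
2. For each $u$ and $j\in[t]$, an edge $u^0u^j$ of weight $\pm A_1$ together with the term $\mp A_1\,\ell_j(p_u^j-p_u^0)$, where $\ell_j$ pins $g_j$. The latter is a sum of unary terms. We choose the sign so that, for $p_u^0,p_u^j\in[F]$, the total is zero if $p_u^j=p_u^0$ and negative otherwise.
3. A unary penalty $-A_2$ whenever $p_u^0\notin L_u$ or $p_u^j\notin[F]$.

Choose $A_1$ so that each negative total in part 2 outweighs all of part 1. Choose $A_2$ to outweigh parts 1 and 2 together.

If $\Phi\ge0$, then all copies of each token $u$ have a common value $p_u\in L_u$. The map $p$ is injective, and $\Phi=\Psi(p)$. Conversely, a feasible $p$ gives distinct positions to all copies, because the zones $D_j+[F]$ are disjoint, and again $\Phi=\Psi(p)$. ∎

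A *shape* is a non-increasing function $\varphi:(0,1]\to[0,1)$ made of finitely many polynomial pieces with rational coefficients and endpoints. It is *curved* if some piece of positive length has degree at least two. Ext-TSP *with shape* $\varphi$ is the restriction in which $k$ is part of the input and $f(i)=\varphi(i/k)$ for $2\le i\le k$. For example, $1-x$ is the shape used in the application, while $1-x^2$ and $(1-x)^2$ are curved.

**Lemma 3.** *Placement with range $F$ reduces in polynomial time to Ext-TSP with $\Theta(F)$ vertices in the following two cases.*

1. *There are $t=O(1)$ kernels, and all data are integers of absolute value $F^{O(1)}$. The output has integer weights $F^{O(1)}$. Its discount function depends only on $F$ and the kernels, and its values have a common denominator $F^{O(1)}$.*
2. *The only kernel is $\Delta^2$. The output has any prescribed curved shape.*

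*Proof.* For the first case, let $\Gamma$ be the maximum of all $|g_j(\Delta)|$, and set
$$D_j=2jF,\qquad F'=(2t+1)F,\qquad k=2F',\qquad C=2\Gamma+2,\qquad Z=2CF'.$$
For $j\in[t]$, let $\gamma(D_j)=\Gamma+1$, and let $\gamma(D_j+\Delta)=g_j(\Delta)$ for $0<|\Delta|<F$. Let $\gamma$ be zero elsewhere. Define $f(1)=1$ and
$$f(i)=\frac12+\frac{C(F'-i)+\gamma(i)}{Z}\quad(2\le i\le F'),\qquad f(i)=\frac12\quad(F'<i\le k).$$
Consecutive values of $\gamma$ differ by less than $C$, so $f$ is non-increasing. Also $f(2)=1-1/F'$.

Away from $0$, the function $Zf(D_j+\Delta)$ equals $g_j(\Delta)$ plus an affine function, so we can rewrite $\Psi$ in terms of the kernels $f(D_j+\Delta)$. The line of slope $-C/Z$ through $(0,f(D_j))$ lies at least $1/Z$ above every other point of this kernel. Hence Lemma 2 applies, with $A_1$ and $A_2$ polynomially bounded integers.

Since $f=1/2$ on $[F',k]$, the solution of (1) is $w(u,z_{k-x})=2(\lambda_u(x)-\lambda_u(x+1))$, where $\lambda_u(F'+1)=0$. All weights are therefore polynomially bounded multiples of $1/Z$, and we scale them to integers.

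For the second case, choose rationals $0<\alpha<\beta\le1$ such that on $[\alpha,\beta]$ the shape $\varphi$ is a polynomial of degree $r\ge2$ and $\varphi''$ has no zero. Then $\varphi$ is strictly decreasing there, and hence positive on $[\alpha,\beta)$. Fix an integer $C>(r+1)/(\beta-\alpha)$. Take the window $CF$, set $t=r-1$, and let $D_j=\lceil\alpha CF\rceil+jF$ for $j\in[t]$.

The number $D_t+F$ and all numbers $D_j+\Delta$ with $|\Delta|<F$ lie strictly between $\alpha CF$ and $\beta CF$. So $f(D_t+F)>0$. Each kernel $g_j(\Delta)=f(D_j+\Delta)$ is strictly convex or strictly concave, and is pinned by its tangent at $0$. Finally,
$$\sum_{j=1}^{t}(-1)^{j-1}\binom{t-1}{j-1}g_j(\Delta)$$
is, up to sign, an $(r-2)$-th finite difference of a polynomial of degree $r$. It thus has degree exactly two. So $\Delta^2$ is a linear combination of the $g_j$ plus an affine function, and Lemma 2 applies. ∎

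We also need integer variables that can take any value without their tokens colliding. Suppose that $F=4HQ$ for positive integers $H$ and $Q\le F^{1/4}$. Each residue class modulo $Q$ has $2H$ positions in the lower half of $[F]$ and $2H$ in the upper half.

A *register of residue* $\sigma\in\mathbb Z_Q$ consists of twelve tokens $v_0,v_0',\dots,v_5,v_5'$. The list of each is the set of positions in the upper half that are congruent to $\sigma$. The *value* of the register is
$$-F^4+\sum_{i=0}^5H^i\left(\frac{p_{v_i}-p_{v_i'}}{Q}-1\right).$$
This is an affine function of the positions, and it is an integer in every feasible placement.

**Lemma 4.** *If there are at most $H/24$ registers of each residue, then any prescribed integer values in $[-F^4,F^4]$ are attained by a feasible placement of the register tokens.*

*Proof.* We have $H^6\ge F^{9/2}/4^6>2F^4$. So each prescribed value plus $F^4$ has at most six digits in base $H$. We place the pairs $v_i,v_i'$ one at a time. A digit $a<H$ requires two positions of the class at distance $(a+1)Q$, and there are $2H-a-1\ge H$ such pairs. Fewer than $H/2$ positions of the class are occupied, and each blocks at most two pairs. Some pair is therefore free. ∎

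### 2.2 General discount functions

Subset Sum asks, given non-negative integers $a_1,\dots,a_N$ and $\tau$, whether $\sum_j a_jx_j=\tau$ has a solution $x\in\{0,1\}^N$.

**Theorem 1.** *There is a randomized polynomial-time reduction, with error probability $o(1)$, from Subset Sum on $N$ numbers to the disjunction of at most $N$ instances of Ext-TSP. Each has $n=\Theta(N(\log\log N/\log N)^{1/4})$ vertices and integer weights $n^{O(1)}$. The discount function depends only on $N$, and its values have a common denominator $n^{O(1)}$. Consequently:*

1. *a $2^{O(n)}$ time algorithm for Ext-TSP gives a randomized $2^{O(N(\log\log N/\log N)^{1/4})}$ time algorithm for Subset Sum;*
2. *Ext-TSP has no $2^{o(n(\log n/\log\log n)^{1/4})}$ time algorithm unless Subset Sum has a randomized $2^{o(N)}$ time algorithm.*

*Proof.* We first shorten the numbers. If the input has at least $2^N$ bits, exhaustive search takes polynomial time. Otherwise, each nonzero integer of the form $\sum_j a_jx_j-\tau$ has at most $2^N$ prime divisors, so at most $4^N$ primes divide any of them. A random prime $P<2^{3N}$ avoids these with probability $1-o(1)$, and then it suffices to solve the equation modulo $P$. We reduce all numbers modulo $P$ and try the $N$ targets $(\tau\bmod P)+jP$ for $0\le j<N$. From now on we consider one such instance. Its numbers have $O(N)$ bits.

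Let
$$B=\big\lfloor(\log N/\log\log N)^{1/4}\big\rfloor,\qquad m=\lceil N/B\rceil.$$
Pad the instance with zeros and index its variables as $x_{u,i}$, where $u\in[m]$ and $i\in[B]$. Independently for each variable, substitute $1-x_{u,i}$ for $x_{u,i}$ with probability $1/2$. This gives an equivalent equation $\sum a_{u,i}x_{u,i}=\tau$ with signed integers. A fixed solution of the old equation becomes a uniformly random vector that solves the new one.

Write $a_{u,i}=\sum_{\ell=0}^{R-1}a_{u,i,\ell}N^\ell$ and $\tau=\sum_{\ell=0}^{R-1}\tau_\ell N^\ell$, with digits of absolute value less than $N$ and $R=\Theta(N/\log N)$. A vector $x$ is a solution if and only if there are integer carries $c_0,\dots,c_R$ with $c_0=c_R=0$ and
$$\sum_{u,i}a_{u,i,\ell}\,x_{u,i}+c_\ell-\tau_\ell=Nc_{\ell+1}\qquad(0\le\ell<R).\tag{2}$$
By induction, such carries satisfy $|c_\ell|\le2N$.

Next we describe how one position encodes $B$ variables. Let $q_1,\dots,q_B$ be the $B$ smallest primes larger than $B$. They are odd and of size $O(B\log B)$. Put
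$$Q=\prod_i q_i=N^{o(1)},\qquad \nu=\sum_i q_i=O(B^2\log B).$$
For an integer $p$, let $\psi(p)\in\{0,1\}^\nu$ have one coordinate for each $i\in[B]$ and $r\in\mathbb Z_{q_i}$, equal to one exactly when $p\equiv r\pmod{q_i}$. Let $b_i(p)\in\{0,1\}$ be the parity of the least non-negative residue of $p$ modulo $q_i$. Both $\psi(p)$ and $b_i(p)$ depend only on $p\bmod Q$, and $b_i(p)$ is a linear function of $\psi(p)$. Moreover,
$$\langle\psi(p),\psi(p')\rangle=\kappa(p'-p),\qquad\text{where }\kappa(\Delta)=|\{i: q_i\text{ divides }\Delta\}|.$$

The *star* with center $s\in\mathbb Z_Q$ is the set of residues that differ from $s$ modulo at most one of the primes. It has at most $\nu$ elements, and each residue lies in at most $\nu$ stars. Given $p$, let $\sigma^i$ agree with $p$ modulo $q_i$ and with $s$ modulo the other primes. Comparing coordinates gives
$$\psi(p)=\sum_{i=1}^B\psi(\sigma^i)-(B-1)\psi(s).\tag{3}$$
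So $\psi(p)$ is an integer combination of the vectors of any given star, with coefficients of absolute value at most $B$.

We now build an instance of Placement with range $F=4HQ$. Here $H=C\lceil m/Q\rceil$ for a sufficiently large constant $C$, so that $F=\Theta(m)$. There are three kinds of objects:

- a token $u$ for each $u\in[m]$, whose list is the lower half of $[F]$;
- for each $0\le\ell<R$ and $i\in[B]$, a star $X_{\ell,i}$, and a register $y_{\ell,i,\sigma}$ of residue $\sigma$ for each $\sigma\in X_{\ell,i}$;
- a register $c_\ell$ for each $0<\ell<R$, with $c_0=c_R=0$ treated as constants.

The centers of the $RB$ stars run cyclically through $\mathbb Z_Q$, and so do the residues of the registers $c_\ell$. Consider the equations
$$\sum_{u\in[m]}a_{u,i,\ell}\,\psi(p_u)=\sum_{\sigma\in X_{\ell,i}}y_{\ell,i,\sigma}\,\psi(\sigma)\qquad\text{for all }\ell,i,\tag{4}$$
$$\sum_{i\in[B]}\sum_{\sigma\in X_{\ell,i}}b_i(\sigma)\,y_{\ell,i,\sigma}+c_\ell-\tau_\ell=Nc_{\ell+1}\qquad\text{for all }\ell.\tag{5}$$

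**Claim 1.** *If a feasible placement satisfies (4) and (5), then the Subset Sum instance has a solution. If the instance has a solution, then with probability $1-o(1)$ such a placement exists.*

Applying to (4) the linear function that maps $\psi(p)$ to $b_i(p)$ gives
$$\sum_u a_{u,i,\ell}\,b_i(p_u)=\sum_\sigma b_i(\sigma)\,y_{\ell,i,\sigma}.$$
Hence, given (4), equation (5) is exactly (2) for $x_{u,i}=b_i(p_u)$. This proves the first statement.

For the second, let $x$ be the uniformly random solution obtained above. By the Chernoff bound, with probability $1-o(1)$ each of the $2^B$ patterns occurs as $(x_{u,1},\dots,x_{u,B})$ for at most $2m2^{-B}$ indices $u$. By the Chinese remainder theorem, the number of positions $p$ in the lower half with a given pattern $(b_1(p),\dots,b_B(p))$ is at least
$$2H\prod_i\frac{q_i-1}{2}\ \ge\ 2HQ\,2^{-B}\Big(1-\frac1{B+1}\Big)^B\ \ge\ 2m2^{-B},$$
provided that $C\ge3$. So the tokens $u$ can be given distinct positions with $b_i(p_u)=x_{u,i}$ for all $i$.

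By (3), equation (4) then has an integer solution with $|y_{\ell,i,\sigma}|\le mNB\le F^4$. Together with the carries of $x$, it satisfies (5). The number of registers of any one residue is at most
$$(\nu+1)\Big\lceil\frac{RB}{Q}\Big\rceil=O\Big(\frac{NB^3\log B}{Q\log N}\Big)=O\Big(\frac{N}{BQ}\Big),$$
because $B^4\log B\le\log N$. This is at most $H/24$ when $C$ is large enough. Lemma 4 now places the registers, which proves the claim.

Let $\Psi$ be $-2Q^2$ times the sum of the squared Euclidean norms of the residuals of (4) and (5). Then $\Psi(p)\ge0$ exactly when all the equations hold.

**Claim 2.** *On feasible placements, $\Psi$ is a Placement objective with the kernels $\kappa(\Delta)$, $\Delta\kappa(\Delta)$ and $\Delta^2$, and with integer data of absolute value $N^{O(1)}$.*

Expand the squares and substitute the affine expressions for the registers. Apart from constants and unary terms, three kinds of products arise.

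- Two distinct tokens $u,u'\in[m]$ give a multiple of $\langle\psi(p_u),\psi(p_{u'})\rangle=\kappa(p_{u'}-p_u)$.
- A token $u\in[m]$ and a token $v$ of a register of residue $\sigma$ give a multiple of $p_v\,\kappa(\sigma-p_u)$. Since $p_v\equiv\sigma\pmod Q$,
$$p_v\,\kappa(\sigma-p_u)=(p_v-p_u)\,\kappa(p_v-p_u)+p_u\,\kappa(\sigma-p_u),$$
and the last term is unary.
- Two distinct register tokens $v,v'$ give a multiple of $p_vp_{v'}=\frac12\big(p_v^2+p_{v'}^2-(p_{v'}-p_v)^2\big)$.

All coefficients are polynomially bounded, and the factor $2Q^2$ clears their denominators. This proves the claim.

The range $F$ and the three kernels depend only on $N$. The first case of Lemma 3 now gives an instance of Ext-TSP with $\Theta(F)=\Theta(N/B)$ vertices and the stated properties. Both consequences follow by substituting this value of $n$. ∎

Ext-TSP is the case of QAP in which one of the two matrices is $\big(f(|x-y|)\big)_{x,y}$. Theorem 1 therefore also applies to QAP with polynomially bounded integer entries.

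### 2.3 Curved discount functions

An instance of Restricted Decoding has $m$ variables, a modulus $Q\le m^{1/4}$, a list $S_u\subseteq\mathbb Z_Q$ for each variable, and at most $m$ linear congruences modulo $Q$. We ask for a solution with $x_u\in S_u$ for all $u$. Exhaustive search takes $2^{O(m\log m)}$ time, and we know of no $2^{o(m\log m)}$ time algorithm. A version with a prime modulus and a common list is used in code-based cryptography [4].

**Theorem 2.** *Fix a curved shape $\varphi$, and consider Ext-TSP with shape $\varphi$ and weights given in binary.*

1. *A $2^{o(n\log n)}$ time algorithm for it gives a randomized $2^{o(m\log m)}$ time algorithm for Restricted Decoding.*
2. *A $2^{O(n)}$ time algorithm for it gives a randomized $2^{O(M\log\log M/\log M)}$ time algorithm for 3-SAT with $M$ clauses.*

*Proof.* We reduce Restricted Decoding to Ext-TSP with shape $\varphi$ and $\Theta(m)$ vertices. Write the congruences as $\sum_u A_{j,u}x_u\equiv h_j$, with all coefficients in $[0,Q)$. Let $H=24\lceil m/Q\rceil$ and $F=4HQ$.

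For each variable $u$, draw $s_u\in\{0,\dots,Q-1\}$ independently and uniformly. Create a token $u$ whose list contains the positions $p$ in the lower half with $(p-s_u)\bmod Q\in S_u$. For each congruence, create a register $y_j$, assigning residues cyclically. Let
$$\Psi=-\sum_j\Big(\sum_u A_{j,u}(p_u-s_u)-h_j-Qy_j\Big)^2.$$
This is a quadratic polynomial in the positions, so it needs only the kernel $\Delta^2$.

A feasible placement with $\Psi\ge0$ gives the solution $x_u=(p_u-s_u)\bmod Q$. Conversely, fix a solution $x$. The residues $x_u+s_u$ are independent and uniform, and $m/Q\ge m^{3/4}$. So with probability $1-o(1)$ none occurs more than $2m/Q\le 2H$ times, and the tokens can be given distinct positions $p_u\equiv x_u+s_u$. The required values of the registers are integers with $|y_j|\le mF+1$, and Lemma 4 attains them. The second case of Lemma 3 completes the reduction and proves the first part.

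For the second part, we reduce 3-SAT to Restricted Decoding with $m=O(M\log\log M/\log M)$. At a constant-factor cost in size, we may assume that each variable occurs at most three times [22]. Choose $B=\Theta(\log M/\log\log M)$ so that the product $Q$ of the first $3B$ primes is at most $M^{1/5}$. Split the variables into groups of size at most $B$, and do the same with the clauses.

Form a bipartite multigraph on the groups, with one edge for each occurrence of a variable in a clause. Its maximum degree is at most $3B$, so by Kőnig's theorem its edges can be properly colored by the $3B$ primes. Let $q(e)$ be the color of edge $e$.

Each group $v$ gets an unknown $Y_v\in\mathbb Z_Q$. Its list consists of residues that are $0$ or $1$ modulo each prime, and $0$ modulo the primes not used at $v$. We read $Y_v\bmod q(e)$ as the value of the variable of occurrence $e$. For a group of variables, we keep only the residues that give the same value to all occurrences of a variable. For a group of clauses, we keep only those that satisfy all its clauses.

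Let $\eta_q$ be congruent to $1$ modulo $q$ and to $0$ modulo the other primes. For each group $v$ of clauses, impose
$$Y_v\equiv\sum_{e=uv}\eta_{q(e)}Y_u\pmod Q.$$
The edges at $v$ have distinct colors, so this says precisely that $Y_u$ and $Y_v$ agree on each edge $uv$. The system is thus solvable if and only if the formula is satisfiable. It has $m=\Theta(M/B)$ unknowns, and $Q\le m^{1/4}$. ∎

## 3 Exact Algorithms

We say that $f$ has $s$ *linear pieces* if the positive integers can be split into $s$ intervals on each of which $f$ is affine. Once we know which piece an edge uses and which endpoint comes first, its contribution is a sum of two unary terms. The next algorithm obtains this information for enough edges by guessing $O(s\log\log n)$ bits per vertex.

**Theorem 3.** *If $f$ has $s$ linear pieces, then Ext-TSP can be solved in $(\log n)^{O(sn)}$ time and polynomial space, for every $k$.*

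*Proof.* Let $X$ consist of $0$ and the numbers $\pm(b+\frac12)$, where $b$ ranges over the right endpoints of the finite pieces. On the integers of each connected component of $\mathbb R\setminus X$, the function $f(|\Delta|)$ is affine.

Let $r=\lceil\log n\rceil$ and $T=r^2$. If $T^s\ge\sqrt n$, then $n!\le T^{2sn}$ and exhaustive search suffices. So assume that $T^s<\sqrt n$. By Dirichlet's simultaneous approximation theorem [11], there is a positive integer $c\le T^s$ such that $c\xi/n$ is within $1/T$ of an integer for every $\xi\in X$. We find one by trying all candidates. With $q=n/c$, every point of $X$ is within $q/T$ of a multiple of $q$.

Put $\mu=q/r$, and cut $(0,n]$ into the $cr$ *cells* $((h-1)\mu,h\mu]$. The *class* of cell $h$ is $h\bmod r$. A position is *marginal* if it is within $q/T$ of a multiple of $\mu$. There are at most $(cr+1)(2q/T+1)=O(n/r)$ marginal positions. The cells of one class contain at most $c(\mu+1)=O(n/r)$ positions in total.

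**Claim 3.** *Let $x$ and $y$ be non-marginal positions in cells $h$ and $h'$ of different classes. The component of $\mathbb R\setminus X$ that contains $y-x$ depends only on $h$ and $h'$.*

Indeed, $y-x$ lies in the interval
$$J=\big((h'-h-1)\mu+2q/T,\ (h'-h+1)\mu-2q/T\big).$$
The only multiple of $\mu$ strictly between $(h'-h-1)\mu$ and $(h'-h+1)\mu$ is $(h'-h)\mu$. It is not a multiple of $q=r\mu$, since the classes differ. So every multiple of $q$ is at distance at least $2q/T$ from $J$. Hence $J$ contains no point of $X$, which proves the claim.

The algorithm enumerates the vertex at each marginal position and the cell of every other vertex, keeping only the choices that fill each cell exactly. There are at most $n^{O(n/r)}(cr)^n=(\log n)^{O(sn)}$ choices.

Fix one choice. An edge with a marginal endpoint contributes a constant or a function of the position of its other endpoint. By Claim 3, an edge between non-marginal vertices of different classes contributes a known affine function of the difference of their positions, that is, a sum of two unary terms. Every other edge lies within one class. The objective is therefore a sum of $r$ functions, each depending only on the arrangement of one class. We maximize them separately by exhaustive search, in $n^{O(n/r)}=2^{O(n)}$ time each. ∎

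Together with Theorem 2, this gives a conditional classification of all shapes.

**Corollary 1.** *If a shape $\varphi$ is not curved, then Ext-TSP with shape $\varphi$ can be solved in $2^{O(n\log\log n)}$ time. If it is curved, then there is no $2^{o(n\log n)}$ time algorithm unless Restricted Decoding has a randomized $2^{o(m\log m)}$ time algorithm.*

We can do better for the discount function of the application. The next theorem also covers the function that equals $1$ up to $k$, for which Ext-TSP asks for a heaviest subgraph of bandwidth at most $k$.

**Theorem 4.** *If $f$ is affine on $\{2,\dots,k\}$, then Ext-TSP can be solved in time*
$$\min\{6+12|E|/n,\ 2\lceil\log n\rceil\}^{\,n}\cdot2^{o(n)}.$$

*Proof.* If $k\le n/\log n$, we build the ordering from left to right by dynamic programming. A state records the set of placed vertices and the last $k$ of them in order. There are at most $2^nn^k\le4^n$ states.

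Now let $k>n/\log n$. Position $ik+j$, with $1\le j\le k$, is said to lie in *column* $i$ and *row* $j$. There are $c\le\lceil\log n\rceil$ columns.

Suppose first that the column of every vertex is given. Fill the positions row by row, going from the last column to the first within each row. There are three cases for a pair of vertices.

- In the same column, they are within distance $k$, and the one placed first is on the left.
- In adjacent columns, they are within distance $k$ exactly when the one on the right is placed first.
- In all other cases, their distance exceeds $k$.

So when we place a vertex, the set of previously placed vertices tells us which of its edges have length at most $k$ and on which side their other endpoints lie. This includes the endpoints that are yet to be placed.

Write $f(i)=\alpha-\beta i$ for $2\le i\le k$. Consider an edge of weight $w$ between positions $x<y$ with $y-x\le k$. We credit $w(\alpha+\beta x)$ when $x$ is filled and $-w\beta y$ when $y$ is filled. If $y=x+1$, we add the correction $w(1-\alpha+\beta)$ when the second of the two is filled.

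Two consecutive positions are filled at most $c$ steps apart, unless one of them is in the first row. It therefore suffices for a state to record the set of placed vertices, the first row, and the last $c$ placed vertices in order. This takes $2^nn^{O(c)}=2^{n+o(n)}$ time.

Trying all $c^n$ assignments of columns gives the second bound in the statement. For the first bound, take an optimal ordering and a spanning forest of the graph formed by its edges of length at most $k$. Make each tree of the forest contiguous while keeping its internal order, and sort the trees by their smallest vertex label. No edge of length at most $k$ gets longer, so the new ordering is also optimal.

Root each tree at its leftmost vertex. The rooted forest is specified by its parent pointers, so the number of possibilities is at most
$$\prod_v(1+\deg v)\le(1+2|E|/n)^n.$$
The forest determines the positions of the roots. The column of any other vertex differs from that of its parent by at most one. Thus it is enough to try $3^n(1+2|E|/n)^n$ assignments of columns. ∎

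## 4 Approximation Algorithm for general discount functions

The obstacles of Section 2 disappear if we accept an arbitrarily small constant loss.

**Theorem 5.** *For every discount function and every $0<\epsilon\le1$, there is a $(1+\epsilon)$-approximation for Ext-TSP that runs in $(2/\epsilon)^{O(n)}$ time and polynomial space.*

*Proof.* Let $T=\lceil2/\epsilon\rceil+2$. Split $[n]$ recursively into halves. At each split, index the positions of each half by $1,2,\dots$, moving away from the cut. Partition each half into consecutive *buckets*: a bucket that starts at index $a$ ends at index $\lfloor(1+\frac1{2T})a\rfloor$, or at the end of the half if that comes first.

Consider an edge of length $\ell$ at the split that separates its endpoints. Their indices sum to $\ell+1$. Let $\bar\ell$ be the largest distance between positions of their two buckets. Then $\bar\ell\le\ell+(\ell+1)/(2T)$, and hence
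$$\ell\le\bar\ell\le\ell+\lfloor\ell/T\rfloor.$$
The *rounded value* of an ordering uses $f(\bar\ell)$ in place of $f(\ell)$. It never exceeds the true value.

We first show, by a shifting argument [3], that some ordering has a large rounded value. In an optimal ordering, choose a uniformly random residue class of positions modulo $T$ and move its vertices to the end. An edge of length $\ell$ has neither endpoint moved with probability at least $1-2/T$. In that case its new length is at most $\ell-\lfloor\ell/T\rfloor$, so its rounded length is at most $\ell$. The expected rounded value is thus at least $(1-2/T)\,\mathrm{OPT}\ge\mathrm{OPT}/(1+\epsilon)$.

We maximize the rounded value recursively. A subproblem consists of an interval of $L$ positions, a set of $L$ vertices, and a set of allowed positions for each vertex. If $L=1$, we check that the position is allowed. Otherwise, we enumerate the assignments of the vertices to the buckets of the split that fill each bucket exactly. An assignment determines the rounded contribution of every edge across the split. We then solve the two halves independently, restricting the allowed positions of each vertex to its bucket.

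If the bucket sizes are $n_1,n_2,\dots$, the number of assignments is
$$\frac{L!}{\prod_i n_i!}\le\prod_i\Big(\frac L{n_i}\Big)^{n_i}.$$
The last bucket of each half contributes a factor of at most $2^L$. Any other bucket that contains index $a$ has size at least $a/(4T)$. So the product is at most
$$4^L\Big(\prod_{a=1}^L\frac{4TL}{a}\Big)^2=T^{O(L)}.$$
The running time satisfies $t(L)\le T^{O(L)}\,t(\lceil L/2\rceil)$, which gives $t(n)=T^{O(n)}$. ∎

## 5 Conclusions and open problems

Unless Subset Sum has a randomized subexponential algorithm, no constant $c$ gives an $O(c^n)$ time algorithm for Ext-TSP with all discount functions. Such a constant does exist for the discount function of the application on graphs of bounded average degree, and for approximation within any fixed factor $1+\epsilon$. We leave three questions.

1. Can Ext-TSP be solved in $2^{O(n)}$ time on dense graphs when $f$ is affine on $\{2,\dots,k\}$? Our lower bounds do not apply to this case, and Theorem 4 leaves a factor $\log\log n$ in the exponent.
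2. Can the lower bound from Subset Sum be raised to $2^{\Omega(n\log n)}$, or proved for a fixed shape such as $1-x^2$?
3. Do the lower bounds hold for unweighted graphs, or for sparse ones? Our reductions produce dense weighted graphs.

## References

[1] A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *Proc. ESA*, 2014.

[2] Anthropic. A $2^{o(n)}$ time algorithm for 3-SAT. Manuscript, October 2026.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1):153–180, 1994.

[4] M. Baldi et al. A new path to code-based signatures via identification schemes with restricted errors. arXiv:2008.06403, 2020.

[5] M. Bentert, F. V. Fomin, T. Inamdar, and S. Saurabh. Exponential-time approximation (schemes) for vertex-ordering problems. In *Proc. ITCS*, 2025.

[6] H. L. Bodlaender, F. V. Fomin, A. M. C. A. Koster, D. Kratsch, and D. M. Thilikos. A note on exact algorithms for vertex ordering problems on graphs. *Theory Comput. Syst.*, 50(3):420–432, 2012.

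[7] E. Çela, V. Deineko, and G. J. Woeginger. The multi-stripe travelling salesman problem. arXiv:1609.09796, 2016.

[8] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *J. ACM*, 64(3), 2017.

[9] M. Cygan and M. Pilipczuk. Exact and approximate bandwidth. *Theor. Comput. Sci.*, 411:3701–3713, 2010.

[10] U. Feige. Coping with the NP-hardness of the graph bandwidth problem. In *Proc. SWAT*, 2000.

[11] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*, Chapter XI. Oxford University Press.

[12] D. Harnik and M. Naor. On the compressibility of NP instances and cryptographic applications. *SIAM J. Comput.*, 39(5):1667–1713, 2010.

[13] M. Held and R. M. Karp. A dynamic programming approach to sequencing problems. *J. SIAM*, 10(1):196–210, 1962.

[14] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *J. ACM*, 21(2):277–292, 1974.

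[15] J. Mestre, S. Pupyrev, and S. W. Umboh. On the Extended TSP problem. arXiv:2107.07815, 2021.

[16] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[17] H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080, 2026.

[18] A. Newell and S. Pupyrev. Improved basic block reordering. *IEEE Trans. Computers*, 69(12):1784–1794, 2020.

[19] OpenAI. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math, October 2026.

[20] A. Socała. Tight lower bound for the channel assignment problem. *ACM Trans. Algorithms*, 12(4), 2016.

[21] J. Tan. Subexponential algorithms for vertex-ordering problems. arXiv:2612.48266.

[22] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8(1):85–89, 1984.

[23] A subexponential-time algorithm for the traveling salesperson problem. arXiv:2612.27184, 2026.
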